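# Robust Principal Component Analysis at the Matrix Completion Limit via Box-Constrained Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D=Z^*+S^*$, where $Z^*$ is a $\mu$-incoherent $n\times n$ matrix of rank $r$ and only a fraction $\varepsilon$ of the entries of $D$, at unknown positions, is free of error. Principal component pursuit needs $\varepsilon$ of order at least $\sqrt{r/n}$ to recover $Z^*$. We show that an amplitude constraint, combined with thresholding without shrinkage, removes this square root when the errors are independent and fill a bounded interval, as uniform errors do. For symmetric errors, and under a lower bound on the signal strength, a weighted alternating scheme recovers $Z^*$ exactly once $\varepsilon\ge C\mu r\log n/n$. This is optimal up to a constant, even among estimators that are told where the clean entries are. Without any symmetry, the unmodified updates of $\ell_0$ alternating minimization succeed at $\varepsilon=n^{-1+o(1)}$ when $\mu r=n^{o(1)}$. The error laws may be unknown and may differ from entry to entry. No sample splitting and no bound on the condition number are needed. We also prove that $\ell_1$ formulations gain nothing from the same constraint.

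## 1. Introduction

Robust principal component analysis (RPCA) asks for a low-rank matrix $Z^*$ given $D=Z^*+S^*$, where the error matrix $S^*$ vanishes on an unknown set of clean entries. Let $\varepsilon$ be the fraction of clean entries. If their positions were known, the task would be matrix completion, which requires $\varepsilon\gtrsim\mu r\log n/n$ [3]. This paper is about the price of not knowing the positions.

The standard convex method is principal component pursuit (PCP), which corrects a small constant fraction of randomly placed errors [2]. When the errors have random signs, Ganesh et al. [6] showed that it tolerates any constant fraction below one. Chen et al. [4, Theorem 2] extended this to $\varepsilon\gtrsim\sqrt{\mu r/n}\,\log^3n$, under an additional joint incoherence condition. For bounded rank, this is about $n^{3/2}$ clean entries, against $n\log n$ for completion.

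Nonconvex methods are faster, but their standard guarantees require most entries to be clean, with a corrupted fraction of order at most $1/(\mu r)$ [12, 15, 16]. Wang and Wei [15] gave a leave-one-out analysis for continuous thresholding rules, and noted that the discontinuity of hard thresholding obstructs this technique.

Recently, Lyu, Liu, Shu, Wang and Zhang [11] studied the formulation

$$\min_{S,Z}\ \tfrac12\|D-Z-S\|_F^2+\lambda\|S\|_0\quad\text{s.t.}\quad \operatorname{rank}(Z)\le r,\quad\|S\|_\infty\le\xi. \tag{1.1}$$

Their algorithm, $\ell_0$-AltMin, alternates clipped hard thresholding with a truncated SVD while decreasing $\lambda$. They proved local convergence results and left statistical recovery guarantees open. Their main experiments keep the box constraint inactive.

Our starting point is that the box carries information. If the errors fill $[-\xi,\xi]$, a fraction of order $t$ of them lies within $t\xi$ of an endpoint. Once recognized, these entries are measurements of $Z^*$ with noise only $t\xi$. They improve the estimate, which allows a smaller $t$. This continues until the estimate is accurate enough to expose the clean entries. Thresholding without shrinkage then gives exact recovery.

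Fast rates at a jump of the noise density are classical [8]. In $d$-dimensional regression with uniform noise, the $\ell_\infty$ estimator has error about $d/n$ [17]. The closest work on exact recovery is that of Compton and Schramm [5], on regression with noiseless samples hidden among samples with Gaussian noise. They show that convex M-estimators need a clean fraction of about $(d/n)^{1/2}$, give a nonconvex algorithm that needs about $(d/n)^{3/4}$, and conjecture that no polynomial-time algorithm does better. We show that bounded errors allow the exponent $1$, with both factors of the matrix unknown.

The paper makes three contributions. First, for symmetric errors we prove exact recovery at $\varepsilon\ge C\mu r\log n/n$, using a continuous threshold and random entry weights. Second, we prove a recovery guarantee for the two updates of [11] themselves, under a new parameter schedule. It holds down to $\varepsilon=n^{-1+o(1)}$ and needs neither symmetric nor centered errors. Third, we prove that the first rate is optimal and that $\ell_1$ formulations fail below $\sqrt{r/n}$ in the same model.

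Section 2 states the algorithms and the theorems. Section 3 presents the convergence analysis, and Section 4 concludes. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\circ$, scalar functions of matrices and inequalities between matrices are entrywise. The positive and negative parts of $x$ are $x_+$ and $x_-$. A *line* is a row or a column. The map $P_{\mathcal I}$ sets the entries outside $\mathcal I$ to zero, and $\mathcal T_r$ is any best rank-$r$ approximation.

The matrix $Z^*=U\Sigma V^{\mathrm T}\in\mathbb R^{n\times n}$ is fixed, has rank $r$, and has smallest nonzero singular value $\sigma_r$. It is $\mu$-incoherent: all rows of $U$ and $V$ have squared norm at most $\delta:=\mu r/n$. The projection onto its tangent space $T$ is
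$$P_TH=UU^{\mathrm T}H+HVV^{\mathrm T}-UU^{\mathrm T}HVV^{\mathrm T}.$$
Constants $C$ depend only on the parameter $\beta$ below and may change from line to line. "With high probability" means with probability at least $1-Cn^{-10}$.

## 2. Main results

### 2.1. The error model

**Assumption 2.1 (Errors that fill the box).** The entries of $S^*$ are independent, $|S^*_{ij}|\le\xi$, and $\mathbb P(S^*_{ij}=0)=\varepsilon$. For some $\beta\ge1$ and all $i,j$,

$$\mathbb P\big(S^*_{ij}\ge(1-s)\xi\big)\ge s/\beta,\qquad \mathbb P\big(S^*_{ij}\le-(1-s)\xi\big)\ge s/\beta\qquad(1/n\le s\le1),$$

$$\mathbb P\big(0<|S^*_{ij}|\le s\xi\big)\le\beta s,\qquad \mathbb P\big(|S^*_{ij}|\ge(1-s)\xi\big)\le\beta s\qquad(0<s\le1).$$

We write $\Omega=\{(i,j):S^*_{ij}=0\}$ for the clean set.

**Remark 2.2 (Scope of the model).** Let $\varepsilon\le1/2$. Uniform errors on $[-\xi,\xi]$, a standard benchmark [15], satisfy the assumption with $\beta=4$. So do any densities on this interval that lie between two positive constant multiples of $1/\xi$, with a suitable $\beta$. The densities need not be smooth, identical or known. The parameter $\xi$ may exceed the true endpoint by a relative amount of order $1/n$.

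### 2.2. Exact recovery at the optimal rate

Define
$$\mathcal F_{\tau,a}(x)=\operatorname{sgn}(x)\min\{2(|x|-\tau)_+,\ |x|,\ a\}.$$
This is firm thresholding [7] followed by clipping. It is continuous, and it leaves magnitudes between $2\tau$ and $a$ unchanged.

**Algorithm 1 (Weighted alternating scheme with box continuation).** The parameters are $r,\xi,\beta$, a rate $\gamma$, and a warmup length $k_0$.

1. Draw once a matrix $W$ with independent entries uniform on $[0,1]$. Set $Z^{(0)}=\mathcal T_r(D)$.
2. For $k=0,1,\dots$, put $t_k=\frac14(1-\gamma)^{(k-k_0)_+}$ and $\tau_k=t_k/(24\beta^2)$, and set
$$S^{(k+1)}=\begin{cases}0,&k<k_0,\\ \mathcal F_{\tau_k\xi,\,(1-t_k)\xi}(D-Z^{(k)}),&k\ge k_0,\end{cases}$$
$$Z^{(k+1)}=\mathcal T_r\big(Z^{(k)}+W\circ(D-Z^{(k)}-S^{(k+1)})\big).$$

**Theorem 2.3 (Recovery at the matrix completion limit).** *There is $C_0=C_0(\beta)$ with the following property. Suppose that Assumption 2.1 holds, that every $S^*_{ij}$ has a symmetric law, and that*
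$$\varepsilon\ge C_0\frac{\mu r\log n}{n},\qquad \sigma_r\ge C_0\,\xi\,(\mu r)^{3/2}\sqrt n\,\log n. \tag{2.1}$$
*Run Algorithm 1 with $k_0=\lceil C_0\log n\rceil$ and $1/n\le\gamma\le\varepsilon/(64\beta)$. With high probability,*
$$\|Z^{(k)}-Z^*\|_F\le n\xi(1-\gamma)^{k-k_0}\qquad\text{for all }k\ge k_0,$$
*and $\operatorname{supp}S^{(k+1)}=\operatorname{supp}S^*$ whenever $t_k\le n^{-14}$.*

**Remark 2.4 (Cost and signal strength).** The support is found after $O(\gamma^{-1}\log n)$ iterations. The choice $\gamma=1/n$ requires no knowledge of $\varepsilon$. For a well-conditioned matrix with bounded $\mu r$, (2.1) allows errors about $\sqrt n/\log n$ times larger than the entries of $Z^*$. For Gaussian factors and errors as large as the entries, it allows ranks up to $n^{1/4}$, ignoring logarithms. For smaller errors it allows ranks up to order $n/(\mu\log n)$.

### 2.3. Exact recovery by the $\ell_0$ updates

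Let $\mathcal H_{\lambda,\xi}$ be the exact solution map of the $S$-subproblem of (1.1), as derived in [11]. We use two special cases: $\mathcal H_{0,\xi}$ is clipping to $[-\xi,\xi]$, and $\mathcal H_{\lambda,\infty}(x)=x\mathbf 1_{|x|>\sqrt{2\lambda}}$. Put
$$\Lambda=\exp\sqrt{\log n\cdot\log(2\mu r)},$$
so that $\Lambda=n^{o(1)}$ whenever $\mu r=n^{o(1)}$.

**Algorithm 2 ($\ell_0$-AltMin with a two-phase schedule).** The parameters are $r,\xi,\Lambda,\gamma$, and $k_0=2n^2$.

1. Let $\widetilde Z$ minimize $\|Z\|_*$ subject to $\|D-Z\|_\infty\le\xi$, and set $Z^{(0)}=\mathcal T_r(\widetilde Z)$. If $\mathbb ES^*=0$, one may instead take $Z^{(0)}=\mathcal T_r(D)$, as in [11].
2. For $k<k_0$, let $(\lambda_k,\xi_k)=(0,\xi)$. For $k\ge k_0$, let $(\lambda_k,\xi_k)=(\tau_k^2\xi^2/2,\infty)$, where $\tau_k=\Lambda^{23}n^{-1}(1-\gamma)^{k-k_0}$.
3. For $k=0,1,\dots$, set
$$S^{(k+1)}=\mathcal H_{\lambda_k,\xi_k}(D-Z^{(k)}),\qquad Z^{(k+1)}=\mathcal T_r(D-S^{(k+1)}).$$

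**Theorem 2.5 (Recovery without symmetry).** *Suppose that Assumption 2.1 holds, $\varepsilon\ge\Lambda^{60}/n$ and $\sigma_r\ge\xi n/\Lambda$. Run Algorithm 2 with $0<\gamma\le\varepsilon/2$. With high probability, for all $k\ge k_0$,*
$$\|Z^{(k)}-Z^*\|_\infty\le\tau_k\xi,\qquad \operatorname{supp}S^{(k+1)}\subseteq\operatorname{supp}S^*,$$
*and the supports are equal whenever $\tau_k\le n^{-14}$.*

This is an asymptotic result, and we have not optimized the exponents of $\Lambda$.

### 2.4. Lower bounds

The first bound adapts the block construction of Candès and Tao [3].

**Theorem 2.6 (Optimality of the rate).** *Let $\mu\ge4$, $\mu r\le n$ and $\varepsilon\le\min\{1/2,\ \mu r\log n/(8n)\}$, and let the nonzero errors be uniform on $[-\xi,\xi]$. Fix $R>0$ and any estimator, which may also be given $\Omega$. There is a $\mu$-incoherent $Z^*$ of rank $r$ with $\sigma_r\ge R$ that the estimator recovers exactly with probability at most $e^{-\sqrt n/3}$.*

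The second is a matrix counterpart of the barrier for convex regression in [5]. It covers both PCP and rank-constrained $\ell_1$ minimization.

**Theorem 2.7 (Failure of $\ell_1$ formulations).** *Suppose that Assumption 2.1 holds with symmetric laws, $\varepsilon\le1/2$ and $r\le n/2$. With probability at least $1-64/(nr)-6\varepsilon\sqrt{n/r}$, the matrix $Z^*$ is not a local minimizer of any problem*
$$\min_Z\ \mathcal R(Z)+\lambda\|D-Z\|_1\quad\text{s.t.}\quad\|D-Z\|_\infty\le\xi',$$
*where $\lambda>0$, $\xi\le\xi'\le\infty$, and $\mathcal R$ is a function of the singular values that is finite at $Z^*$.*

Thus, for bounded $\mu r$, order $n\log n$ clean entries are necessary and sufficient in this model, while PCP needs order $n^{3/2}$.

## 3. Convergence analysis

By scaling we take $\xi=1$. For a matrix $Z$ we write $E=Z-Z^*$, $Y=P_TE$ and $E^\perp=E-Y$, with the same superscripts as $Z$.

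### 3.1. The low-rank update and the initialization

**Lemma 3.1 (Curvature of the rank constraint).**

(i) *If $\operatorname{rank}Z\le r$ and $\|Y\|_F\le\sigma_r/2$, then $E^\perp=(I-P_T)(YJY)$ for some $J$ with $\|J\|_{\rm op}\le2/\sigma_r$.*

(ii) *Let $Z^+=\mathcal T_r(A)$ and $M=A-Z^+$. Then*
$$\|P_TM\|_F\le\frac{2\|M\|_{\rm op}\|E^+\|_F}{\sigma_r},\qquad|\langle M,E^+\rangle|\le\frac{\|M\|_F\|E^+\|_F^2}{\sigma_r}.$$

(iii) *If moreover $A=Z^*+H_1+H_2$, then $\|E^+\|_F\le2\sqrt{2r}\|H_1\|_{\rm op}+2\|H_2\|_F$.*

Every step of either algorithm has the form $Z^+=\mathcal T_r(Z+G)$ with $\operatorname{rank}Z\le r$. For such a step,
$$Y^+=Y+P_TG-P_TM,\qquad\|M\|_{\rm op}\le\|G\|_{\rm op},\qquad\|M\|_F\le\|G\|_F. \tag{3.1}$$

**Lemma 3.2 (Initialization).** *Under Assumption 2.1, with high probability, $\|\mathcal T_r(\widetilde Z)-Z^*\|_F\le C\sqrt{rn\log n}$. If $\mathbb ES^*=0$, the same holds for $\mathcal T_r(D)$.*

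### 3.2. Entrywise control through symmetry

This subsection concerns Algorithm 1 under the hypotheses of Theorem 2.3. Put
$$\pi_k=\varepsilon+t_k,\qquad\nu_k=t_k/\sqrt{\pi_k},\qquad c_1=1/(16\beta),$$
and let $k_1$ be the first index with $t_k\le n^{-14}$. Let $\psi_k(x)=x$ for $k<k_0$, and $\psi_k(x)=x-\mathcal F_{\tau_k,1-t_k}(x)$ for $k\ge k_0$. These functions are odd and $1$-Lipschitz. The algorithm reads
$$Z^{(k+1)}=\mathcal T_r\big(Z^{(k)}+\Psi_k(E^{(k)})\big),\qquad\Psi_k(H):=W\circ\psi_k(S^*-H).$$

For $k\ge k_0$, let $\mathcal I_k$ be the set of entries with $|S^*_{ij}|\le3\tau_k$ or $|S^*_{ij}|\ge1-2t_k$. For $k<k_0$, let it contain all entries. The next lemma shows that the box raises the contraction rate from order $\varepsilon$ to order $\varepsilon+t_k$.

**Lemma 3.3 (Restricted contraction).** *On an event of high probability that is invariant under $S^*\mapsto-S^*$, the following hold for all $k$.*

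(i) *Every line contains at most $C\pi_kn$ elements of $\mathcal I_k$, and*
$$\|P_{\mathcal I_k}P_T\|_{\rm op}\le C\sqrt{\pi_k},\qquad\|\Psi_k(0)\|_{\rm op}\le Ct_k\sqrt{\pi_kn\log n}.$$

(ii) *Suppose that $\|H\|_\infty,\|H'\|_\infty\le\tau_k$, or that $k<k_0$. Then $\Psi_k(H)$ vanishes outside $\mathcal I_k$, and $\Psi_k(H)-\Psi_k(H')=-h\circ(H-H')$ for a matrix $h$ with $|h|\le\mathbf 1_{\mathcal I_k}$ and*
$$\|X-P_T(h\circ X)\|_F\le(1-c_1\pi_k)\|X\|_F\qquad(X\in T).$$

(iii) *If $k\ge k_1$, then $\mathcal I_k=\Omega$.*

The difficulty is to keep the iterates in the entrywise region where (ii) applies. We first do this for the linearized iteration
$$X^{(0)}=0,\qquad X^{(k+1)}=X^{(k)}+P_T\Psi_k(X^{(k)}).$$
A random sign times a uniform weight is uniform on $[-1,1]$. Each entry of $X^{(k)}$ is an odd Lipschitz function of these products, so it concentrates around zero. Concentration through Lipschitz dependence on the noise is a known tool for convex estimators [1]. The weights make it available here, although signs are discrete.

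**Lemma 3.4 (The linearized iteration).** *There is $C_1=C_1(\beta)$ such that, with high probability, for all $k$,*
$$\|X^{(k)}\|_\infty\le s_k:=C_1\nu_k\sqrt{\delta\log n}\le\tau_k/4.$$

**Lemma 3.5 (The true iteration).** *With high probability, $\|E^{(k)}\|_F\le n\tau_k$ for all $k\ge k_0$, and $\|E^{(k)}\|_\infty\le\tau_k$ for all $k\ge k_1$.*

### 3.3. The box as an error bound

This subsection concerns Algorithm 2 under the hypotheses of Theorem 2.5. Symmetry and continuity are no longer available, so we use a norm between the Frobenius and maximum norms. Put
$$q=\sqrt{\log n/\log(2\mu r)},\qquad\|H\|_{(u)}=\Big(n^{-2}\sum_{i,j}|H_{ij}|^u\Big)^{1/u}.$$
Then $\Lambda=(2\mu r)^q=n^{1/q}$, and
$$\|H\|_{(q)}\le\|H\|_\infty\le\Lambda^2\|H\|_{(q)}. \tag{3.2}$$

Since $\Lambda^{60}\le n$, we have $q\ge60$ and $2\mu r\le\Lambda^{1/60}$. Also, $\Lambda$ grows faster than every power of $\log n$. We may assume that $n$ is large, so that for every constant $C$ that occurs,
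$$C(\mu r)^2\log n\le\Lambda. \tag{3.3}$$

Let $(\mathcal AH)_{ij}$ be the sum of three averages of $H$: over row $i$, over column $j$, and over all entries. The entries of $UU^{\mathrm T}$ and $VV^{\mathrm T}$ have magnitude at most $\delta$, so
$$|P_TH|\le(\mu r)^2\mathcal A|H|. \tag{3.4}$$

**Lemma 3.6 (Sampling in the $q$-norm).** *Let $\zeta$ have independent centered entries with $|\zeta_{ij}|\le n/\Lambda^8$ and $\mathbb E|\zeta_{ij}|\le2$. With high probability, for $\mathcal K\in\{P_T,\mathcal A\}$, $u\in\{2,q\}$ and all $X\in T$,*
$$\|\mathcal K(\zeta\circ X)\|_{(u)}\le\frac{\|X\|_{(u)}}{4(\mu r)^2}.$$

Let $\mathcal B=\{Z:\|D-Z\|_\infty\le1\}$. A matrix close to both $\mathcal B$ and $T$ must be close to $Z^*$.

**Lemma 3.7 (Error bound).** *With high probability, every $Z$ satisfies*
$$\|E\|_F\le\tfrac18\big(\Lambda^9+\Lambda^{-3}\sqrt n\,\omega\big),\qquad\|Y\|_{(q)}\le\tfrac18\big(\Lambda^9/n+\Lambda\omega\big),$$
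*where $\omega=\operatorname{dist}_F(Z,\mathcal B)+\|E^\perp\|_F$.*

The first phase of Algorithm 2 alternates projections onto $\mathcal B$ and onto the matrices of rank at most $r$. The local theory of such methods is developed in [10]. Lemma 3.7 supplies the quantitative regularity needed here.

**Lemma 3.8 (The first phase).** *With high probability, $\|Y^{(k_0)}\|_{(q)}\le\Lambda^{20}/n$.*

## 4. Conclusion

For symmetric errors that fill a known interval, and a sufficiently strong signal, not knowing the positions of the clean entries costs only a constant factor. The box locates the matrix to high accuracy, and thresholding without shrinkage turns this accuracy into exact recovery. The original $\ell_0$ updates attain the same exponent in $n$, even for asymmetric errors.

The results rely on errors that reach the ends of the box, and so they do not cover Gaussian errors. The conjecture of [5] suggests that some restriction of this kind is unavoidable for polynomial-time methods at growing rank. It remains open whether the hard threshold attains the rate $\mu r\log n/n$, and how far the signal strength conditions can be weakened.

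## Appendix A. Proofs

We use three standard facts.

**(F1)** Incoherence gives $\|P_T(e_ie_j^{\mathrm T})\|_F^2\le2\delta$. Hence $\|X\|_\infty\le\sqrt{2\delta}\|X\|_F$ for $X\in T$.

**(F2)** If $H$ has at most $m$ nonzero entries in each line, then $\|H\|_{\rm op}\le m\|H\|_\infty$.

**(F3)** Let $\zeta$ have independent centered entries, bounded by $a$ and with variances at most $v$. Let $\mathcal K$ be a fixed linear map with $\|\mathcal K\|_{\rm op}\le3$ and $\|\mathcal K(e_ie_j^{\mathrm T})\|_F^2\le9\delta$, such as $P_T$ or $\mathcal A$. With probability at least $1-n^{-20}$,
$$\|\zeta\|_{\rm op}\le C\big(\sqrt{vn\log n}+a\log n\big),$$
$$\|\mathcal K(\zeta\circ X)\|_F\le C\big(\sqrt{v\delta\log n}+a\delta\log n\big)\|X\|_F\qquad(X\in T).$$
These follow from the matrix Bernstein inequality [13, Theorem 1.6], applied to the summands $\zeta_{ij}e_ie_j^{\mathrm T}$ and $\zeta_{ij}\,\mathcal K(e_ie_j^{\mathrm T})\otimes P_T(e_ie_j^{\mathrm T})$.

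**Proof of Lemma 3.1.** (i) The matrix $U^{\mathrm T}ZV=\Sigma+U^{\mathrm T}YV$ has an inverse of norm at most $2/\sigma_r$. Put $J=V(U^{\mathrm T}ZV)^{-1}U^{\mathrm T}$. Since $\operatorname{rank}Z\le r$, we have $Z=ZJZ$. Multiply by $I-UU^{\mathrm T}$ on the left and by $I-VV^{\mathrm T}$ on the right. The claim follows from $(I-UU^{\mathrm T})ZV=(I-UU^{\mathrm T})YV$ and its analogue on the right.

(ii) We have $M(Z^+)^{\mathrm T}=0$ and $(Z^+)^{\mathrm T}M=0$. Thus $MV=-M(E^+)^{\mathrm T}U\Sigma^{-1}$, and similarly for $U^{\mathrm T}M$. The first bound follows from $\|P_TM\|_F\le\|MV\|_F+\|U^{\mathrm T}M\|_F$. The same orthogonality gives
$$\langle M,E^+\rangle=-\langle M,Z^*\rangle=-\langle M,E^+V\Sigma^{-1}U^{\mathrm T}E^+\rangle,$$
which proves the second.

(iii) Optimality of $Z^+$ gives $\|E^+\|_F^2\le2\langle H_1+H_2,E^+\rangle$, and $E^+$ has rank at most $2r$. ∎

**Proof of Lemma 3.2.** The centered case follows from (F3) and Lemma 3.1(iii).

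In general, let $E=\widetilde Z-Z^*$, so that $\|E\|_\infty\le2$. We have $\|\widetilde Z\|_*\le\|Z^*\|_*$ and $\|Z^*+E^\perp\|_*=\|Z^*\|_*+\|E^\perp\|_*$. Hence $\|E^\perp\|_*\le\|Y\|_*$ and $\|E\|_*\le\sqrt{8r}\|E\|_F$.

The function $\phi_{ij}(x)=(|S^*_{ij}-x|-1)_+$ is convex and $1$-Lipschitz, and it vanishes at $0$ and at $E_{ij}$. Integrating the lower bounds in Assumption 2.1 gives, for $|x|\le2$,
$$\mathbb E\phi_{ij}(x)\ge\frac{\min(|x|,1)^2-n^{-2}}{2\beta}\ge\frac{x^2}{8\beta}-\frac1{n^2}.$$

Fix $R>0$. Let $\Gamma$ be the supremum of $\sum_{ij}(\mathbb E\phi_{ij}(H_{ij})-\phi_{ij}(H_{ij}))$ over all $H$ with $\|H\|_F\le R$ and $\|H\|_*\le\sqrt{8r}R$. If $\|E\|_F\ge R$, the choice $H=RE/\|E\|_F$ shows that $\Gamma\ge R^2/(8\beta)-1$.

A matrix of independent fair signs has expected operator norm at most $C\sqrt n$. Symmetrization and contraction [9] therefore give $\mathbb E\Gamma\le C\sqrt{rn}\,R$. Each summand ranges over an interval of length at most $|H_{ij}|$. The functional Hoeffding inequality [14, Theorem 3.26] then gives $\mathbb P(\Gamma\ge\mathbb E\Gamma+\sqrt n\,R)\le e^{-n/4}$.

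Taking $R$ to be a large multiple of $\sqrt{rn}$, we obtain $\|E\|_F<R$ with high probability. Lemma 3.1(iii) completes the proof. ∎

**Proof of Lemma 3.3.** For $k\ge k_0$ define
$$\mathcal C_k=\Omega\cup\{|S^*_{ij}|\ge1-t_k/2\},\qquad\mathcal O_k=\{0<|S^*_{ij}|\le3\tau_k\}.$$
For $k<k_0$, let $\mathcal C_k$ contain all entries and let $\mathcal O_k$ be empty.

Consider $\psi_k$ on the interval $[S^*_{ij}-\tau_k,S^*_{ij}+\tau_k]$. It vanishes if $(i,j)\notin\mathcal I_k$, has slope $1$ if $(i,j)\in\mathcal C_k$, and is nondecreasing if $(i,j)\notin\mathcal O_k$. So the representation in (ii) holds with $|h|\le\mathbf 1_{\mathcal I_k}$ and
$$h\ge\underline h:=W\circ\mathbf 1_{\mathcal C_k}-\mathbf 1_{\mathcal O_k}.$$
For $k<k_0$ it holds with $h=W$, for all $H$ and $H'$.

By Assumption 2.1, each entry satisfies
$$\mathbb P\big((i,j)\in\mathcal C_k\big)\ge\frac{\pi_k}{2\beta},\qquad\mathbb P\big((i,j)\in\mathcal O_k\big)\le\frac{\pi_k}{8\beta},\qquad\mathbb P\big((i,j)\in\mathcal I_k\big)\le4\beta\pi_k.$$
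When $t_k<2/n$, the first bound follows from $\varepsilon\ge t_k$. Hence $\mathbb E\underline h\ge2c_1\pi_k$, and the entries of $\underline h$ have variance at most $C\pi_k$.

Since $\pi_k\ge C_0\delta\log n$, (F3) gives $\langle X,\underline h\circ X\rangle\ge c_1\pi_k\|X\|_F^2$ on $T$ when $C_0$ is large. As $\underline h\le h\le1$, the self-adjoint map $X\mapsto P_T(h\circ X)$ on $T$ has spectrum in $[c_1\pi_k,1]$. This proves (ii).

Part (i) follows from the Chernoff bound and from (F3), applied to $\mathbf 1_{\mathcal I_k}-\mathbb E\mathbf 1_{\mathcal I_k}$ and to $\Psi_k(0)$. The latter has independent symmetric entries, bounded by $4t_k$ and with variance at most $Ct_k^2\pi_k$.

Take a union bound over $k\le k_1\le Cn^2$. With high probability we also have $\mathcal I_{k_1}=\Omega$, which gives (iii). From then on the sets do not change, $\Psi_k(0)=0$, and $\pi_{k_1}/2\le\pi_k\le\pi_{k_1}$. So (i) and (ii) persist. All the events used are invariant under $S^*\mapsto-S^*$. ∎

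**Proof of Lemma 3.4.** Once $C_1$ is fixed, $s_k\le\tau_k/4$ follows from $\pi_k\ge C_0\delta\log n$ for large $C_0$. The choice of $C_1$ below does not depend on $C_0$.

Condition on the magnitudes $|S^*_{ij}|$. Put $y_{ij}=W_{ij}\operatorname{sgn}(S^*_{ij})$, using an independent fair sign on $\Omega$. Then $y$ is uniform on the cube $[-1,1]^{n\times n}$, and
$$\Psi_k(H;y)_{ij}=(y_{ij})_+\,\psi_k(|S^*_{ij}|-H_{ij})+(y_{ij})_-\,\psi_k(-|S^*_{ij}|-H_{ij}).$$
Thus $\Psi_k(-H;-y)=-\Psi_k(H;y)$, and $X^{(k)}$ is an odd function of $y$. Moreover, if $\|H\|_\infty\le\tau_k$, then
$$|\Psi_k(H;y)-\Psi_k(H;y')|\le8t_k\,\mathbf 1_{\mathcal I_k}\circ|y-y'|. \tag{A.1}$$

Let $\mathcal G_k$ be the set of $y$ for which the event of Lemma 3.3 holds and $\|X^{(j)}\|_\infty\le s_j$ for all $j\le k$. This set is symmetric. Take $y,y'\in\mathcal G_k$ and put $a_j=\|X^{(j)}(y)-X^{(j)}(y')\|_F$. In the update, change first the argument $X^{(j)}$ and then $y$. Lemma 3.3 and (A.1) give
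$$a_{j+1}\le(1-c_1\pi_j)a_j+C\pi_j\nu_j\|y-y'\|_F\qquad(j\le k).$$
We have $a_0=0$ and $\nu_{j+1}\ge(1-\gamma)\nu_j\ge(1-c_1\pi_j/4)\nu_j$. By induction, $a_{k+1}\le C\nu_{k+1}\|y-y'\|_F$, with $C$ independent of $k$.

By (F1), each entry of $X^{(k+1)}$ is therefore $L$-Lipschitz on $\mathcal G_k$, with $L=C\nu_{k+1}\sqrt\delta$. Extend it to an $L$-Lipschitz function $f$ on the cube, and put $g(y)=(f(y)-f(-y))/2$. Then $g$ is $L$-Lipschitz, has mean zero, and agrees with that entry on $\mathcal G_k$.

The uniform law on the cube is a $1$-Lipschitz image of the standard Gaussian law. Gaussian concentration gives $\mathbb P(|g|>x)\le2e^{-x^2/(2L^2)}$. For large $C_1$, a union bound over the entries yields $\mathbb P(\mathcal G_k\setminus\mathcal G_{k+1})\le n^{-20}$. Summing over $k$ and removing the conditioning proves the claim for $k\le k_1+n^2$.

For $k\ge k_1$ we have $\Psi_k(0)=0$. As long as the claim holds, Lemma 3.3(ii) gives $\|X^{(k+1)}\|_F\le(1-c_1\varepsilon)\|X^{(k)}\|_F$. Hence $\|X^{(k)}\|_F/s_k\le n(1-c_1\varepsilon/2)^{k-k_1}$. This is at most $1$ for $k\ge k_1+n^2$, so the claim holds for all $k$ by induction. ∎

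**Proof of Lemma 3.5.** Work on the events of Lemmas 3.2–3.4. Put
$$\Delta^{(k)}=Y^{(k)}-X^{(k)},\qquad b_k=ns_k,\qquad d_k=\frac{\tau_k}{8\sqrt\delta},$$
and omit the index $k$ when it is clear. For $C_1$ large, Lemma 3.2 gives $\|\Delta^{(0)}\|_F\le b_0$. From (2.1) and $t\le\pi$ we obtain
$$d\le\min(1,\sqrt\pi)\,b,\qquad\frac{b^2}{\sigma_r}\le\eta d,\qquad\frac b{\sigma_r}\le\eta\sqrt\pi,\qquad\frac d{\sigma_r}\le\eta\pi, \tag{A.2}$$
where $\eta=C/C_0$ can be made arbitrarily small.

Assume that $\|\Delta\|_F\le b$ if $k<k_0$, and that $\|\Delta\|_F\le d$ if $k\ge k_0$. We claim that
$$\|\Delta^{(k+1)}\|_F\le(1-c_1\pi)\|\Delta\|_F+C\eta\pi d. \tag{A.3}$$

We have $\|Y\|_F\le2b\le\sigma_r/2$. Lemma 3.1(i) gives $\|E^\perp\|_F\le8\eta d$, so $\|E\|_F\le3b$. Let $G=\Psi(E)$. Lemma 3.3(i) gives $\sqrt r\,\|\Psi(0)\|_{\rm op}\le C\pi b$, and $\|G-\Psi(0)\|_F\le\|E\|_F$. Hence $\|E^{(k+1)}\|_F\le Cb$ by Lemma 3.1(iii). By (3.1) and Lemma 3.1(ii),
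$$\|\Delta^{(k+1)}\|_F\le\|\Delta+P_T(G-\Psi(X))\|_F+Cb\|G\|_{\rm op}/\sigma_r. \tag{A.4}$$

If $k<k_0$, then $\pi\ge1/4$, $G-\Psi(X)=-W\circ(\Delta+E^\perp)$ and $\|G\|_{\rm op}\le Cb$. So (A.3) follows from (A.4), (A.2) and Lemma 3.3(ii).

Now let $k\ge k_0$. By (F1), $\|\Delta\|_\infty\le\tau/4$. Write $E^\perp=N_1+N_2$, where
$$N_1=(I-P_T)(XJX+Q),\qquad Q=XJ\Delta+\Delta JX,\qquad N_2=(I-P_T)(\Delta J\Delta).$$
Every line of $X$ has Euclidean norm at most $b/\sqrt n$. Therefore (A.2) gives
$$\|XJX\|_\infty\le\frac{2\eta d}n,\qquad\|Q\|_F\le4\eta\sqrt\pi\,d,\qquad\|Q\|_\infty\le\frac{4\eta\sqrt\pi\,d}{\sqrt n},\qquad\|N_2\|_F\le\frac{2d^2}{\sigma_r}\le2\eta\pi d.$$
In particular, $\|XJX+Q\|_F\le C\eta d$. Using $d\le\sqrt n\,\tau$, (F1) and Lemma 3.3(i), we get
$$\|N_1\|_\infty\le C\eta\tau\le\tau/4,\qquad\|P_{\mathcal I_k}N_1\|_F\le C\eta\sqrt\pi\,d.$$

Thus Lemma 3.3(ii) applies to $X+\Delta+N_1$ and $X$. Since $\Psi$ is entrywise $1$-Lipschitz,
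$$G-\Psi(X)=-h\circ(\Delta+N_1)+G_2,\qquad\|G_2\|_F\le\|N_2\|_F.$$
We have $\|P_T(h\circ N_1)\|_F\le C\sqrt\pi\,\|P_{\mathcal I_k}N_1\|_F$. So the first term of (A.4) is at most $(1-c_1\pi)\|\Delta\|_F+C\eta\pi d$. For the second term, (F2) and Lemma 3.3 give
$$\|G\|_{\rm op}\le\|\Psi(0)\|_{\rm op}+\|\Psi(X)-\Psi(0)\|_{\rm op}+\|G-\Psi(X)\|_F\le C\pi b+C\pi ns+C\sqrt\pi\,d\le C\pi b.$$
With (A.2), this proves (A.3).

The quantities $b_k,d_k,\pi_k$ are constant for $k\le k_0$, and $b_0/d_0\le Cn^2$. For large $C_0$, (A.3) therefore preserves $\|\Delta\|_F\le b$ during the warmup and gives $\|\Delta^{(k_0)}\|_F\le d_{k_0}$. Afterwards it gives $\|\Delta^{(k+1)}\|_F\le(1-c_1\pi_k/2)d_k\le d_{k+1}$. This closes the induction, and $\|E^{(k)}\|_F\le3b_k\le n\tau_k$.

Finally, for $k\ge k_1$ we have $\|N_2\|_F\le2d^2/\sigma_r\le n\tau^2\le\tau/4$. Each of $X,\Delta,N_1,N_2$ then has entries of magnitude at most $\tau/4$, so $\|E\|_\infty\le\tau$. ∎

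**Proof of Theorem 2.3.** The error bound follows from Lemma 3.5. For $k\ge k_1$, the residual $S^*-E^{(k)}$ has magnitude at most $\tau_k$ on $\Omega$. By Lemma 3.3(iii), it has magnitude greater than $2\tau_k$ elsewhere. Hence $S^{(k+1)}$ vanishes exactly on $\Omega$. ∎

**Proof of Lemma 3.6.** Consider the linear map $H\mapsto\mathcal K(\zeta\circ P_TH)$ on all matrices. The entries of $\zeta$ have variance at most $2n/\Lambda^8$. By (F3) and (3.3), the map has norm at most $\Lambda^{-7/2}$ for $u=2$.

By the scalar Bernstein inequality, with high probability every line sum of $|\zeta|$ is at most $3n$. By (3.4), the map then has norm at most $27(\mu r)^4$ for the maximum norm. The Riesz–Thorin theorem bounds its norm for $u=q$ by
$$\Lambda^{-7/q}\cdot27(\mu r)^4=\frac{27(\mu r)^4}{(2\mu r)^7}\le\frac1{4(\mu r)^2}.\qquad∎$$

**Proof of Lemma 3.7.** Put $\rho=\Lambda^8/n$ and $t=\beta\rho/2$. The events $S^*_{ij}\ge1-t$ and $S^*_{ij}\le-1+t$ are disjoint, and each has probability at least $\rho/2$. Thinning them with auxiliary randomness gives independent variables $\chi_{ij}\in\{0,\pm1\}$ such that
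$$\mathbb P(\chi_{ij}=1)=\mathbb P(\chi_{ij}=-1)=\rho/2,\qquad\chi_{ij}S^*_{ij}\ge1-t\ \text{ whenever }\chi_{ij}\ne0.$$
Let $B=|\chi|$. With high probability, the line sums of $B$ are at most $2\rho n$, and Lemma 3.6 holds for $\zeta=\chi/\rho$ and for $\zeta=B/\rho-1$. The rest of the proof is deterministic.

Let $Z+G$ be the projection of $Z$ onto $\mathcal B$. Put $H=|G|+|E^\perp|$, so that $\|H\|_F\le\omega$. From $|S^*-E|\le1+|G|$ we get $(\chi\circ Y)_-\le B\circ(t+H)$. Since $|x|=x+2x_-$,
$$B\circ|Y|\le\chi\circ Y+2B\circ(t+H).$$
Write $Y=\rho^{-1}P_T(B\circ Y)-P_T((B/\rho-1)\circ Y)$ and apply (3.4) to the first term. With $K=\rho^{-1}\mathcal A(B\circ(t+H))$, this gives
$$|Y|\le(\mu r)^2\,|\mathcal A(\rho^{-1}\chi\circ Y)|+2(\mu r)^2K+|P_T((B/\rho-1)\circ Y)|.$$

For $u\in\{2,q\}$, the first and last terms each have norm at most $\|Y\|_{(u)}/4$. Hence $\|Y\|_{(u)}\le4(\mu r)^2\|K\|_{(u)}$. The bound on the line sums of $B$ and the Cauchy–Schwarz inequality give
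$$\|K\|_\infty\le6(t+\omega),\qquad\|K\|_F\le6nt+3\sqrt{2/\rho}\,\omega.$$
Both claims now follow from (3.3) and $\|E\|_F\le\|Y\|_F+\omega$. ∎

**Proof of Lemma 3.8.** Put $e_k=\|E^{(k)}\|_F$ and $g_k=\operatorname{dist}_F(Z^{(k)},\mathcal B)$. For $k<k_0$, the matrix $A=D-S^{(k+1)}$ is the projection of $Z^{(k)}$ onto the convex set $\mathcal B$, which contains $Z^*$. Hence $\|A-Z^*\|_F^2\le e_k^2-g_k^2$.

Let $M=A-Z^{(k+1)}$. Then $g_{k+1}\le\|M\|_F\le g_k$, and $e_{k+1}\le2e_k$ by Lemma 3.1(iii). By Lemma 3.1(ii) and $\sigma_r\ge n/\Lambda$,
$$\begin{aligned}e_{k+1}^2&=\|A-Z^*\|_F^2-\|M\|_F^2-2\langle M,E^{(k+1)}\rangle\\&\le e_k^2-g_k^2+\frac{e_{k+1}^4}{\sigma_r^2}\le e_k^2-g_k^2+\frac{16\Lambda^2e_k^4}{n^2}.\end{aligned} \tag{A.5}$$

Lemma 3.2 gives $e_0\le\Lambda\sqrt n$. Whenever $e_k\le\Lambda\sqrt n$, Lemma 3.1(i) gives $\|(E^{(k)})^\perp\|_F\le2\Lambda e_k^2/n$. If also $e_k\ge\Lambda^9/2$, the first bound of Lemma 3.7 forces $g_k\ge4\Lambda^3e_k/\sqrt n$. Then (A.5) gives $e_{k+1}^2\le(1-\Lambda^6/n)e_k^2$. If instead $e_k<\Lambda^9/2$, then $e_{k+1}\le\Lambda^9\le\Lambda\sqrt n$. It follows that $e_k\le\Lambda^9$ for $n\le k\le k_0$.

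Sum (A.5) over $n\le k<k_0$. There are at least $n^2$ terms and $g_k$ is nonincreasing, so $g_{k_0}^2\le17\Lambda^{38}/n^2$. Thus $\omega\le7\Lambda^{19}/n$ at $Z^{(k_0)}$. The second bound of Lemma 3.7 completes the proof. ∎

**Proof of Theorem 2.5.** Let $\mathcal O=\{0<|S^*_{ij}|\le2\Lambda^{23}/n\}$. With high probability, the following hold:

- every line has at most $2\varepsilon n$ elements of $\Omega$ and at most $4\beta\Lambda^{23}$ elements of $\mathcal O$;
- Lemma 3.6 holds for $\zeta=\mathbf 1_\Omega/\varepsilon-1$;
- every nonzero error has magnitude greater than $2n^{-14}$.

We prove by induction that $\|Y^{(k)}\|_{(q)}\le\tau_k/\Lambda^3$ for $k\ge k_0$. Lemma 3.8 is the base case.

Assume the bound at step $k$ and omit the index. By (3.2), $\|Y\|_\infty\le\tau/\Lambda$, so $\|Y\|_F\le\sigma_r/2$. Lemma 3.1(i), (3.4) and (3.3) give
$$\|E^\perp\|_\infty\le8(\mu r)^2n\|Y\|_\infty^2/\sigma_r\le\tau^2.$$
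Hence $\|E\|_\infty\le\tau$, and $S^{(k+1)}$ vanishes on $\Omega$.

The matrix $G=D-Z^{(k)}-S^{(k+1)}$ therefore equals $-E$ on $\Omega$, vanishes outside $\Omega\cup\mathcal O$, and satisfies $\|G\|_\infty\le\tau$. By (3.1),
$$Y^{(k+1)}=(Y-P_TP_\Omega Y)-P_TP_\Omega E^\perp+P_TP_{\mathcal O}G-P_TM.$$
By Lemma 3.6, the first term has $q$-norm at most $(1-3\varepsilon/4)\tau/\Lambda^3$. By (3.4),
$$\|P_TP_\Omega E^\perp\|_\infty\le6(\mu r)^2\varepsilon\tau^2,\qquad\|P_TP_{\mathcal O}G\|_\infty\le12\beta(\mu r)^2\Lambda^{23}\tau/n.$$
Next, (F2) gives $\|G\|_{\rm op}\le3\varepsilon n\tau$, and Lemma 3.1(iii) gives $\|E^{(k+1)}\|_F\le4n\tau$. By (F1) and Lemma 3.1(ii),
$$\|P_TM\|_\infty\le24\sqrt{2\delta}\,\varepsilon n\tau^2\Lambda\le\varepsilon\tau\Lambda^{25}/\sqrt n.$$

Since $n\ge\varepsilon n\ge\Lambda^{60}$, each of these three bounds is at most $\varepsilon\tau/\Lambda^5$. Therefore
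$$\|Y^{(k+1)}\|_{(q)}\le(1-\varepsilon/2)\tau_k/\Lambda^3\le\tau_{k+1}/\Lambda^3.$$
This closes the induction and proves the error bound and the inclusion of supports. When $\tau_k\le n^{-14}$, every corrupted entry has a residual of magnitude greater than $\tau_k$, so the supports coincide. ∎

**Proof of Theorem 2.6.** Let $m=\lfloor n/2\rfloor$ and $b=\lceil n/(\mu r)\rceil$. Draw $u_1,\dots,u_m$ independently and uniformly from $[R,1.1R]$. Let $Z^*$ be block diagonal, padded with zeros. Its first block is $m\times b$, with row $i$ constant and equal to $u_i$. The other $r-1$ blocks are squares of side $\lfloor n/(2r)\rfloor$ with all entries equal to $R$.

This matrix has rank $r$ and $\sigma_r\ge R$. The squared row norms of $U$ and $V$ are at most $\max\{1.21/m,\ 1/b,\ 4r/n\}\le\mu r/n$.

Since $\varepsilon b\le\frac14\log n$, a given row of the first block has no clean entry with probability $(1-\varepsilon)^b\ge e^{-2\varepsilon b}\ge n^{-1/2}$. So such a row $i$ exists with probability at least $1-e^{-\sqrt n/3}$.

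Condition on $\Omega$, on the randomness of the estimator, and on all entries of $D$ except the $b$ entries of this row of the block. These $b$ entries and $u_i$ have a joint density. The graph of a measurable function has Lebesgue measure zero, so the estimator outputs $u_i$ with probability zero. The success probability, averaged over $u$, is thus at most $e^{-\sqrt n/3}$. The same bound then holds for some fixed $u$. ∎

**Proof of Theorem 2.7.** The map $\mathcal PH=(I-UU^{\mathrm T})HVV^{\mathrm T}$ is an orthogonal projection of rank $d=r(n-r)\ge nr/2$. Put $B=\operatorname{sgn}(S^*)$ and $X=\mathcal PB$.

With $A=XV\Sigma^{-1}U^{\mathrm T}$ we have $(A-A^{\mathrm T})Z^*=X$. The curve $Z(s)=e^{s(A-A^{\mathrm T})}Z^*$ has constant singular values and initial velocity $X$. It is feasible for small $s$, because $\|S^*\|_\infty<\xi$ almost surely. The right derivative of $\|D-Z(s)\|_1$ at $0$ is
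$$\|P_\Omega X\|_1-\langle B,X\rangle=\|P_\Omega X\|_1-\|X\|_F^2.$$
It suffices to show that this is negative.

The entries of $B$ are independent, symmetric and bounded by $1$. Hence $\|X\|_F^2=\langle B,\mathcal PB\rangle$ has mean $(1-\varepsilon)d\ge d/2$ and variance at most $2d$. Chebyshev's inequality gives $\mathbb P(\|X\|_F^2\le d/4)\le32/d$.

Given $(i,j)\in\Omega$, the second moment of $X_{ij}$ is at most $\|\mathcal P(e_ie_j^{\mathrm T})\|_F^2$, and these numbers sum to $d$. So $\mathbb E\|P_\Omega X\|_1\le\varepsilon n\sqrt d$. Markov's inequality gives $\mathbb P(\|P_\Omega X\|_1\ge d/4)\le4\varepsilon n/\sqrt d$. The two probabilities sum to at most $64/(nr)+6\varepsilon\sqrt{n/r}$. ∎
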